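# Exact Measurement Scheduling in the Presence of an Eavesdropper Is NP-Hard for Scalar Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sends raw measurements of a scalar time-invariant process over a packet dropping link, and each packet may be overheard. Transmissions are scheduled over a finite horizon to minimize a weighted difference of the error covariances at the remote estimator and at the eavesdropper. We ask how hard this problem is when its parameters, including the initial covariances, are given in binary. Computing optimal decisions is shown to be NP-hard, using links with exponentially small drop probabilities. For every fixed pair of rational reception probabilities in $(0,1)$, computing the optimal cost to a prescribed number of bits is #P-hard. Both results hold whether or not the eavesdropper's covariance is known. We also show that the threshold structure previously stated for scalar systems is false in general. There are counterexamples for every pair of reception probabilities, and with small process noise and nearly reliable links the optimal decision can switch exponentially often as the covariance increases. When the eavesdropper's covariance is known, a polynomial time approximation is given.

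## I. Introduction

A wireless packet that helps a remote estimator may also help an eavesdropper. One defence, which needs neither keys nor coding, is to choose the transmission times carefully. Tsiamis, Gatsis and Pappas [1] withheld measurements at random. Leong, Quevedo, Dolz and Dey [2] used acknowledgements, and minimized the estimator's expected error covariance minus a multiple of the eavesdropper's. This approach has been developed in, e.g., [3]–[5].

Two kinds of packets are treated in [2]. If the sensor sends local state estimates, each reception resets the receiver's covariance. With the eavesdropper's covariance known, dynamic programming over a horizon $K$ then needs only $(K+1)^2$ states. If the sensor sends measurements, the covariances can take exponentially many values. For this case [2] gives a vector counterexample to threshold optimality, and states that threshold policies are optimal for scalar systems [2, Theorems VI.1 and VI.3].

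Other work also suggests that scalar problems should be simple. Dance and Silander [6] proved that a threshold policy is optimal for observing a Gaussian random walk at a fixed price, under a discounted cost. Sensor selection and scheduling for Kalman filtering are NP-hard in general [7]–[9], but in those reductions the state dimension or the number of sensors grows with the instance.

This paper asks how hard it is to schedule the measurements of one sensor, observing one scalar process, against an eavesdropper. For small process noise, a measurement received at time $k$ adds about $A^{2(k-1)}$ to the receiver's information about the initial state, where $A$ is the system coefficient. The eavesdropper can make one particular total of information ideal. The scheduler must then write that total as a sum of distinct powers of $A^2$, and we show that the single number $A$ can encode an exact cover instance. To our knowledge, this is the first hardness result for Kalman filter scheduling with one sensor and a scalar time-invariant model.

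*Summary of contributions:*

- For every pair of reception probabilities there are a scalar system and initial covariances at which both threshold properties of [2, Theorem VI.1] fail (Theorem III.1). With small process noise and nearly reliable links, the optimal decision can alternate along $2^{K/10}-1$ consecutive covariance values reachable from steady state (Theorem III.2).
- Computing optimal decisions is NP-hard (Theorem IV.2). The instances have nearly reliable links and start one packet drop away from steady state.
- For every fixed pair of rational reception probabilities, with the initial covariances part of the input, computing the optimal cost to a prescribed number of bits is #P-hard. This holds for stable systems and for unstable ones (Theorem IV.3).
- The hardness results concern high precision. When the eavesdropper's covariance is known, allowing a factor $1+\epsilon$ in each of the two terms of the cost gives running time polynomial in the input length and $1/\epsilon$ (Theorem IV.4).

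Section II gives the model. Section III treats the structure of optimal policies, and Section IV their complexity. Section V gives a numerical example, and Section VI concludes.

## II. System Model

### A. The Scheduling Problem

We use the scalar case of [2, Section VI]:
$$x_{k+1}=Ax_k+w_k,\qquad y_k=x_k+v_k .$$
The noises are independent, white and Gaussian, with variances $Q>0$ and $1$. Any other nonzero measurement gain and positive noise variance can be scaled to these values. Put $\delta\triangleq A^2$.

The sensor sends $y_k$ when $\nu_k=1$. The estimator receives it if $\gamma_k=1$, and the eavesdropper receives it if $\gamma_{e,k}=1$. These variables are independent Bernoulli, with means $\lambda,\lambda_e\in(0,1)$. Write $P_k\triangleq P_{k|k-1}$ and $P_{e,k}\triangleq P_{e,k|k-1}$ for the two prediction error covariances, and define
$$f(P)\triangleq\delta P+Q,\qquad g(P)\triangleq\frac{\delta P}{1+P}+Q .$$
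Then $P_{k+1}=g(P_k)$ if $\nu_k\gamma_k=1$, and $P_{k+1}=f(P_k)$ otherwise. The same rule, with $\gamma_{e,k}$, governs $P_{e,k}$. The positive fixed point of $g$ is denoted by $\bar P^+$.

Given $P_1,P_{e,1}>0$, the problem is to minimize
$$\mathcal C(\pi)\triangleq\sum_{k=1}^K\mathbb E\big[P_{k+1}-\theta P_{e,k+1}\big] \tag{1}$$
over policies $\pi$. With $\theta=(1-\beta)/\beta>0$, this is the cost in [2] divided by the weight $\beta$. The minimum is denoted by $V$.

An *uninformed* policy chooses $\nu_k$ from the history $(\nu_j,\nu_j\gamma_j)_{j<k}$. An *informed* policy also sees $(\nu_j\gamma_{e,j})_{j<k}$, and so knows $P_{e,k}$. Both classes are finite, and randomization does not lower the cost. A decision is *optimal* after a history if some continuation starting with it minimizes the conditional expected remaining cost. These are the dynamic programming minimizers. The *drop-free schedule* of a policy is its sequence of decisions when all $\gamma_k$ and $\gamma_{e,k}$ equal one.

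### B. Alternative Expressions for the Cost

Let $\Delta(P)\triangleq f(P)-g(P)=\delta P^2/(1+P)$, and
$$r(P,P_e)\triangleq\lambda\Delta(P)-\theta\lambda_e\Delta(P_e),\qquad W_k\triangleq\sum_{j=0}^{K-k}\delta^j .$$
Unrolling $P_{k+1}=\delta P_k+Q-\nu_k\gamma_k\Delta(P_k)$, and likewise for $P_{e,k}$, gives
$$\mathcal C(\pi)=\mathcal C_0-\sum_{k=1}^K W_k\,\mathbb E\big[\nu_k\,r(P_k,P_{e,k})\big], \tag{2}$$
where $\mathcal C_0$ is the cost of never transmitting.

The limiting values $Q=0$ and $\lambda=\lambda_e=1$ will be used as tools in the proofs. Define
$$X_k\triangleq\sum_{j=1}^k\nu_j\gamma_j\delta^{j-1},\qquad X_{e,k}\triangleq\sum_{j=1}^k\nu_j\gamma_{e,j}\delta^{j-1},\qquad \Sigma\triangleq\sum_{k=1}^K\delta^k .$$

**Lemma II.1.** *If $Q=0$ and $P_1=1/J$, then $P_{k+1}=\delta^k/(J+X_k)$. For fixed decisions and outcomes, changing each of $P_1$ and $Q$ by at most $\epsilon$ changes $P_{k+1}$ by at most $(k+1)\max(1,\delta)^k\epsilon$. The same holds at the eavesdropper.*

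*Proof.* For $Q=0$ the recursion reads $\delta/P_{k+1}=1/P_k+\nu_k\gamma_k$, which gives the formula. The bound holds because $f$ and $g$ are $\delta$-Lipschitz on $[0,\infty)$ and contain $Q$ additively. ∎

**Lemma II.2.** *Let $Q=0$, $\lambda=\lambda_e=1$, $P_1=1/J$ and $P_{e,1}=1/J_e$, with $0<J<J_e$. Let $\tau\ge0$ and $\theta=(J_e+\tau)^2/(J+\tau)^2$. Then a schedule $\nu\in\{0,1\}^K$ has cost $c\,(\mathcal H(\nu)-\Sigma)$, where*
$$c\triangleq\frac{J_e-J}{(J+\tau)^2},\qquad \mathcal H(\nu)\triangleq\sum_{k=1}^K\delta^kH(X_k),\qquad H(x)\triangleq\frac{(x-\tau)^2}{(J+x)(J_e+x)} .$$
*Moreover, if $x\ge0$ and $|x-\tau|\ge d>0$, then*
$$H(x)\ge\Big(\frac{d}{J_e+\tau+d}\Big)^2. \tag{3}$$

*Proof.* Apply the identity
$$\frac1{J+x}=\frac1{J+\tau}-\frac{x-\tau}{(J+\tau)^2}+\frac{(x-\tau)^2}{(J+\tau)^2(J+x)}$$
to both $J$ and $J_e$. The choice of $\theta$ cancels the linear terms, leaving
$$\frac1{J+x}-\frac{\theta}{J_e+x}=c\,(H(x)-1).$$
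The cost now follows from Lemma II.1. Inequality (3) follows from $J+x<J_e+x\le J_e+\tau+|x-\tau|$. ∎

## III. Structure of Optimal Measurement Schedules

According to [2, Theorem VI.1], the optimal informed decision is nondecreasing in $P_k$ and nonincreasing in $P_{e,k}$. The first property is also stated for uninformed policies, at a fixed belief about $P_{e,k}$ [2, Theorem VI.3]. This section gives counterexamples to all three statements.

### A. Arbitrary Reception Probabilities

**Theorem III.1.** *For every $\lambda,\lambda_e\in(0,1)$ there exist $A>1$, $Q>0$, $\theta$, $K$ and covariances $P<P'$, $P_e<P_e'$ with the following property. In either policy class, the unique optimal first decision is $1$ from $(P,P_e)$, $0$ from $(P',P_e)$, and $1$ from $(P',P_e')$.*

*Proof.* Fix $\delta>1$ and $K$ for the moment. For large $s$, take
$$P_1=\frac1{s-a},\qquad P_{e,1}=\frac1{s^2-bs},\qquad \theta=\frac{\lambda s^2}{\lambda_e},\qquad Q=s^{-6}.$$
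The three initial conditions correspond to $(a,b)=(1,0)$, $(3/2,0)$ and $(3/2,1/2)$. By Lemma II.1,
$$\delta^{-k}P_{k+1}=\frac1s-\frac{X_k-a}{s^2}+\frac{(X_k-a)^2}{s^3}+O(s^{-4}),$$
$$\theta\delta^{-k}P_{e,k+1}=\theta P_{e,1}-\frac{\lambda}{\lambda_e}\Big(\frac1{s^2}+\frac{2b}{s^3}\Big)X_{e,k}+O(s^{-4}).$$
Each $\nu_j$ is independent of $(\gamma_j,\gamma_{e,j})$, so $\lambda\,\mathbb EX_{e,k}=\lambda_e\,\mathbb EX_k$. Up to a constant not depending on $\pi$, the cost is therefore $s^{-3}G(\pi)+O(s^{-4})$, where
$$G(\pi)\triangleq\sum_{k=1}^K\delta^k\,\mathbb E(X_k-D)^2,\qquad D\triangleq a-b .$$

Let $G_0$ and $G_1$ be the minima of $G$ subject to $\nu_1=0$ and $\nu_1=1$. They are the same in both policy classes, since for this criterion the $\gamma_{e,k}$ only supply independent randomization. It suffices to obtain $G_1<G_0$ for $D=1$, and $G_1>G_0$ for $D=3/2$.

Let $D=1$. A successful first packet allows zero cost, while a dropped one has the same effect as silence. Hence $G_1=(1-\lambda)G_0<G_0$, since $G_0\ge\delta$.

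Let $D=3/2$. After a successful first packet, every $X_k$ lies in $\{1\}\cup(2,\infty)$. Hence $G_1=(1-\lambda)G_0+\lambda\Sigma/4$, and we need $G_0<\Sigma/4$.

Choose $m$ with $(1-\lambda)^m\le1/36$, and $\delta>1$ such that $m$ powers $\delta^{k-1}$ lie in $[5/4,7/4]$. Transmit only at these times $k$, stopping at the first success. From some time $k_0$ onwards,
$$\mathbb E(X_k-D)^2\le\frac1{16}+\frac94\cdot\frac1{36}=\frac18 .$$
Thus $G_0\le\Sigma/8+\frac94\sum_{k<k_0}\delta^k<\Sigma/4$ for large $K$. Finally, take $s$ large. ∎

### B. Exponentially Many Switches

The covariances above lie below $\bar P^+$. The next result uses the initial condition of [2] and only states reachable from it.

Let $n\ge4$, $N=2^n$, $A=\sqrt2$, $K=10n$ and $P_1=P_{e,1}=\bar P^+$. Consider the histories in which the sensor has transmitted at times $1,\dots,n$, whether or not this was optimal. Index them by
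$$j\triangleq1+\sum_{k=1}^n\gamma_k2^{k-1},\qquad i\triangleq1+\sum_{k=1}^n\gamma_{e,k}2^{k-1}.$$

**Theorem III.2.** *Let $Q$, $1-\lambda$ and $1-\lambda_e$ be positive and sufficiently small, depending on $n$. Then $P_{n+1}$ is strictly decreasing in $j$, $P_{e,n+1}$ is strictly decreasing in $i$, and the following hold.*

*(i) Let $\theta=N^2/(N-1)^2$, and let the scheduler be uninformed, or informed with $i=N$. For $1\le j\le N-1$, the optimal decision at time $n+1$ is unique, and is to transmit if and only if $j$ is even.*

*(ii) Let $\theta=(N+1)^2/N^2$, and let the scheduler be informed with $j=1$. For $2\le i\le N$, the optimal decision at time $n+1$ is unique, and is to transmit if and only if $i$ is even.*

*Proof.* First let $Q=0$ and $\lambda=\lambda_e=1$. Then $\bar P^+=1$, and the given outcomes lead to $P_{n+1}=N/j$ and $P_{e,n+1}=N/i$. Restart the clock, with horizon $9n$, $J=j/N$ and $J_e=i/N$.

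In case (i), with $i=N$, Lemma II.2 applies with $\tau=N-1-j$. In case (ii) it applies with $\tau=i-1-1/N$. Let $x_*=\lceil\tau\rceil$ and $y=x_*+1\le N$. We have three bounds.

- $H(x_*)\le4/(Ny)^2$. Indeed, $H(x_*)=0$ in case (i), while in case (ii) $x_*-\tau=1/N$ and $x_*\ge y/2$.
- $H(x)\ge1/(9y^2)$ for every other integer $x\ge0$. This follows from (3) with $d=1/2$ and $J_e+\tau\le y$.
- $H(x)\le N^4$ for $0\le x\le x_*$.

The schedule given by the binary digits of $x_*$ has $X_k=x_*$ for all $k\ge n$. It therefore satisfies
$$\mathcal H\le N^5+2N^9\cdot\frac4{(Ny)^2}\le\frac{9N^7}{y^2}.$$
Every other schedule ends at a different integer, and so has $\mathcal H\ge N^9/(9y^2)$. Since $N^2>81$, the binary schedule is the unique optimum. Its first digit is $1$ exactly when $x_*$ is odd, which is the stated rule.

Now let $(Q,\lambda,\lambda_e)\to(0,1,1)$. The covariances converge to the values above, and the uninformed belief gives probability $\lambda_e^n\to1$ to $i=N$. The cost of each of the finitely many continuations converges to the limiting cost of its drop-free schedule. All the strict inequalities therefore persist. ∎

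**Remark III.3.** The induction in [2, Appendix E] bounds a signed sum of value functions from below by minimizing the whole sum over one common decision. This step is not valid in general, since $\min_\nu a_\nu+\min_\nu b_\nu<\min_\nu(a_\nu+b_\nu)$ when $a$ and $b$ have no common minimizer. Our counterexamples concern measurement packets only, and do not contradict the statements in [2] about local estimates.

## IV. Complexity of Optimal Measurement Scheduling

An instance of (1) consists of rational $A,Q,\theta,\lambda,\lambda_e,P_1,P_{e,1}$ written in binary, and the horizon $K$ written in unary.

### A. Encoding Exact Cover in a Scalar

Let $S_1,\dots,S_v$ be subsets of $\{1,\dots,m\}$ of a common size $\sigma\in\{2,3\}$. An *exact cover* is a set of indices whose subsets partition $\{1,\dots,m\}$. Let $Z$ be the number of exact covers. Deciding whether $Z>0$ is NP-complete for $\sigma=3$ [10]. For $\sigma=2$, $Z$ counts perfect matchings, which is #P-hard [11]. We assume that $\sigma$ divides $m$ and that every element lies in some $S_i$, since otherwise $Z=0$.

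**Lemma IV.1.** *From such a family one can compute in polynomial time integers $n\ge100$ and $\omega$, and rationals $A$ and $\tau$, with the following properties. Put $\delta=A^2$ and $\eta=2^{-n^2}$.*

*(a) $2^{1/n}\le\delta\le2$ and $1\le\tau\le n$.*

*(b) For every finitely supported binary sequence $\nu$, the number $\big|\sum_{j\ge1}\nu_j\delta^{j-1}-\tau\big|$ is either at most $\eta^2$ or at least $\eta$. In the first case $\nu$ is called a* hit.

*(c) There are exactly $Z$ hits. Each is supported in $\{1,\dots,n\}$ and has exactly $\omega$ ones.*

*Proof.* See Appendix B. ∎

In ordinary subset sum reductions the weights are chosen freely. Here they are all the powers of one number, and none can be withheld from the scheduler.

### B. Optimal Decisions

**Theorem IV.2.** *In either policy class, deciding whether $V$ is at most a given rational is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm returns an optimal decision given the instance and the history. Both statements hold for the instances with $1<A\le\sqrt2$, $\lambda=\lambda_e$, $P_1=f(\bar P^+)$ and $P_{e,1}=\bar P^+$.*

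*Proof.* Apply Lemma IV.1 with $\sigma=3$, and set
$$J_e=\frac1{\delta-1},\qquad J=\frac{J_e}{\delta},\qquad K=n+4n^3 .$$
Take $\theta$, $c$ and $\mathcal H$ from Lemma II.2. By property (a), we have $1/2\le J<J_e\le2n$, $\theta\le4$, $c\le1$ and $\delta^{K-n}\ge\eta^{-4}$. Put $\Gamma\triangleq\delta^K\eta^2/(64n^2)$.

If $\nu$ is a hit, then $H(X_k)\le4n^2$ for $k<n$, and $H(X_k)\le4\eta^4$ for $k\ge n$. Hence
$$\mathcal H(\nu)\le4n^3\delta^n+4K\eta^4\delta^K\le24n^3\eta^4\delta^K\le\Gamma .$$
If $\nu$ is not a hit, then (3) gives
$$\mathcal H(\nu)\ge\delta^KH(X_K)\ge\frac{\delta^K\eta^2}{(4n)^2}=4\Gamma .$$

We now pass to admissible parameters. Let $\epsilon\triangleq4^{-K}c\,\Gamma$, and set
$$\lambda=\lambda_e=1-\epsilon,\qquad Q=\frac{\epsilon(\delta-1+\epsilon)}{\delta+\epsilon}.$$
Then $0<Q<\epsilon$ and $\bar P^+=\delta-1+\epsilon$. The initial covariances $f(\bar P^+)$ and $\bar P^+$ lie within $3\epsilon$ of $1/J$ and $1/J_e$. All these numbers are rationals of polynomial length.

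Consider any policy $\pi$, with drop-free schedule $\nu^\pi$. Both covariances at time $k+1$ are at most $2^{k+2}$, so the total cost on any sample path has absolute value at most $2^{K+5}$. A drop occurs with probability at most $2K\epsilon$. Together with Lemmas II.1 and II.2, this gives
$$\big|\mathcal C(\pi)-c\,(\mathcal H(\nu^\pi)-\Sigma)\big|\le2K\epsilon\,2^{K+6}+30(K+1)2^K\epsilon\le4^K\epsilon=c\,\Gamma .$$

Thus $\mathcal C(\pi)\le c(2\Gamma-\Sigma)$ if $\nu^\pi$ is a hit, and $\mathcal C(\pi)\ge c(3\Gamma-\Sigma)$ otherwise. Every fixed schedule is a policy in both classes. Hence $V\le c(2\Gamma-\Sigma)$ if and only if $Z>0$.

Finally, $K$ calls to an algorithm for optimal decisions produce the drop-free schedule of an optimal policy. That schedule is a hit if and only if $Z>0$, and being a hit can be tested in polynomial time. ∎

### C. Optimal Cost for Fixed Channels

The links in Theorem IV.2 are almost perfect. For fixed links we let the packet drops themselves generate the subsets.

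**Theorem IV.3.** *Fix any rational $\lambda,\lambda_e\in(0,1)$. In either policy class, computing $V$ to within $2^{-q}$, with $q$ given in unary, is #P-hard under polynomial time Turing reductions. This holds under the restriction $A>1$, and also under the restriction $0<A<1$.*

*Proof.* Apply Lemma IV.1 with $\sigma=2$. We may assume $0\le\omega\le n$, since otherwise $Z=0$. Let $K=n+1$ and $s_k\triangleq\sum_{j=0}^{k-1}\delta^{-j}$. For $x\in[0,n+1]$ and small $\epsilon>0$, take
$$P_1=\epsilon,\qquad P_{e,1}=Q=\epsilon^3,\qquad \theta=\frac{\lambda\,\big(1-\epsilon(2x+\delta^n)\big)}{\lambda_e\,\epsilon^4s_K^2}.$$
Denote the optimal cost by $V(x)$.

Write $O^*(\epsilon^j)$ for a quantity bounded by $2^{\mathrm{poly}(n)}\epsilon^j$, uniformly over $x$, decisions and outcomes. We will take $\epsilon=2^{-p(n)}$, for a polynomial $p$ large enough to dominate the finitely many such bounds below. In particular, $\theta>0$.

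By Lemma II.1,
$$P_k=\epsilon\delta^{k-1}(1-\epsilon X_{k-1})+O^*(\epsilon^3).$$
Each overheard packet lowers the eavesdropper's covariance by $O^*(\epsilon^6)$, so
$$P_{e,k}=\epsilon^3\delta^{k-1}s_k+O^*(\epsilon^6).$$
Substituting into $r_k\triangleq r(P_k,P_{e,k})$ gives
$$r_k=\lambda\epsilon^2\delta^{2k-1}\Big[1-\epsilon(2X_{k-1}+\delta^{k-1})-\frac{s_k^2}{s_K^2}\big(1-\epsilon(2x+\delta^n)\big)\Big]+O^*(\epsilon^4). \tag{4}$$

Thus $r_k=\epsilon^2\mu_k+O^*(\epsilon^3)$, where $\mu_k\triangleq\lambda\delta^{2k-1}(1-s_k^2/s_K^2)$ is deterministic. We have $\mu_K=0$, and $\mu_k\ge\lambda4^{-n}/K$ for $k\le n$. By (2), after any history, a continuation that starts with silence at a time $k\le n$ is strictly worse than always transmitting. An optimal policy therefore transmits at times $1,\dots,n$, so that $X_n=\sum_{j\le n}\gamma_j\delta^{j-1}$.

At the last step, (4) reads
$$r_K=b\,(x-X_n)+O^*(\epsilon^4),\qquad b\triangleq2\lambda\epsilon^3\delta^{2n+1}.$$
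The best last decision gains the positive part of the conditional mean of $r_K$. Both kinds of scheduler know $X_n$, so
$$V(x)=V_0(x)-b\,\mathbb E(x-X_n)^++O^*(\epsilon^4).$$
Here $V_0(x)$ is the cost of transmitting at exactly the times $1,\dots,n$. It is affine in $\theta$, and hence in $x$. A second difference removes it:
$$\frac{2V(\tau)-V(\tau+\eta)-V(\tau-\eta)}{b\eta}=\mathbb E\Big(1-\frac{|X_n-\tau|}{\eta}\Big)^++O^*(\epsilon). \tag{5}$$

Only hits contribute to this expectation. Each has probability $\lambda^\omega(1-\lambda)^{n-\omega}$, and gives the integrand a value in $[1-\eta,1]$. Also $Z\eta\le2^n\eta<1/4$. Dividing the left side of (5) by $\lambda^\omega(1-\lambda)^{n-\omega}$ and rounding to the nearest integer therefore yields $Z$. The three values of $V$ are needed only to within $\epsilon^4$.

For stable systems, use the coefficient $1/A$, and replace $\delta$ by $1/\delta$ in the construction and estimates of this proof. All the bounds remain valid, including the one on $\mu_k$. In terms of the original $\delta$, we now have $X_n=\delta^{1-n}\sum_{j\le n}\gamma_{n+1-j}\delta^{j-1}$. The argument is completed by multiplying the centre $\tau$ and the step $\eta$ in (5) by $\delta^{1-n}$. ∎

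Differencing an expected positive part is a familiar source of #P-hardness in stochastic programming, see e.g. [12].

### D. Approximate Solutions

Standard state space rounding, as used for knapsack problems [13], shows that moderate accuracy is attainable in the informed case. Write $\mathcal C(\pi)=\mathcal U(\pi)-\theta\,\mathcal U_e(\pi)$, where $\mathcal U$ and $\mathcal U_e$ are the two expected sums of covariances in (1).

**Theorem IV.4.** *Given rational $\epsilon\in(0,1)$, one can compute, in time polynomial in the input length and $1/\epsilon$, an informed policy $\hat\pi$ such that*
$$\mathcal C(\hat\pi)\le(1+\epsilon)\,\mathcal U(\pi)-\frac{\theta}{1+\epsilon}\,\mathcal U_e(\pi)$$
*for every informed policy $\pi$.*

*Proof.* Let $\rho=1+\epsilon/(2K)$, so that $\rho^K\le1+\epsilon$. Use binary floating point numbers with the shortest mantissa for which consecutive numbers have ratio at most $\rho$. After each update, round the estimator's covariance up and the eavesdropper's down.

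Each $\phi\in\{f,g\}$ is increasing and satisfies $\phi(tP)\le t\phi(P)$ for $t\ge1$. Along every history, the rounded values therefore satisfy
$$P_k\le\hat P_k\le(1+\epsilon)P_k,\qquad P_{e,k}/(1+\epsilon)\le\hat P_{e,k}\le P_{e,k}. \tag{6}$$

For $k\ge2$ the true covariances lie between $Q$ and $\max(1,\delta)^K(P_1+P_{e,1}+KQ)$, so only polynomially many rounded pairs occur. Dynamic programming over these pairs uses rationals of polynomial length, and gives a policy $\hat\pi$ minimizing the rounded cost $\hat{\mathcal C}$. Then $\mathcal C(\hat\pi)\le\hat{\mathcal C}(\hat\pi)\le\hat{\mathcal C}(\pi)$, and (6) completes the proof. ∎

## V. Numerical Example

The threshold structure can fail with only two steps. Take an informed scheduler with
$$A=3,\quad Q=10^{-4},\quad \lambda=\lambda_e=0.9,\quad \theta=49,\quad K=2,\quad P_{e,1}=0.01 .$$
For $\phi,\psi\in\{f,g\}$, let $r_{\phi\psi}\triangleq\max\{0,r(\phi(P_1),\psi(P_{e,1}))\}$. By (2), the saving from transmitting at time 1 is
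$$10\,r(P_1,P_{e,1})+0.81\,r_{gg}+0.09\,(r_{gf}+r_{fg})-0.99\,r_{ff}.$$

| $P_1$ | $r(P_1,P_{e,1})$ | $r_{gg}$ | $r_{gf}$ | $r_{fg}$ | $r_{ff}$ | Saving | $\nu_1^*$ |
|---|---|---|---|---|---|---|---|
| 0.06 | −0.01179 | 0 | 0 | 0 | 0 | −0.118 | 0 |
| 0.08 | 0.00870 | 0 | 0 | 0 | 0 | 0.087 | 1 |
| 0.10 | 0.03434 | 0.0829 | 0.0271 | 0.5538 | 0.4980 | −0.030 | 0 |
| 0.12 | 0.06485 | 0.9350 | 0.8792 | 1.6429 | 1.5871 | 0.062 | 1 |

As $P_1$ grows, the sensor sends nothing, then only the first measurement, then only the second, and then both. This is the binary counting behind Theorem III.2.

## VI. Conclusion

We have shown that optimal measurement scheduling against an eavesdropper need not have a threshold structure, and is NP-hard to solve exactly, even for a scalar time-invariant system. Computing the optimal cost to high precision is #P-hard for every fixed pair of rational reception probabilities in $(0,1)$. It remains open whether the optimal decisions themselves are hard to compute for fixed channels, and whether threshold policies are optimal for stable scalar systems.

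## Appendix

A polynomial is *binary* if all its coefficients are $0$ or $1$. The reversal of $G$ is $\tilde G(z)\triangleq z^{\deg G}G(1/z)$. Put $\kappa\triangleq48!$.

### A. An Irreducible Polynomial

**Lemma A.1.** *Let $\ell\ge\kappa$ be an integer. Let $B$ be a binary polynomial of degree less than $\ell$, with $B(0)=1$, $B(1)\ge5$ and all exponents divisible by $\kappa$. In time polynomial in $\ell$, one can find even $a\in[2\ell,4\ell)$, even $h\in[6\ell,8\ell)$ and odd $N\in[2\ell^2,4\ell^2)$ such that*
$$M(z)\triangleq z^N-F(z),\qquad F(z)\triangleq B(z)+z^a+z^h,$$
*is irreducible over $\mathbb Q$.*

The second half of the proof is Ljunggren's method [14]. Its use for binary polynomials with a large gap is known [15], and [16] treats general polynomials with a large gap, including the equation used below for their reciprocal factors. We give the argument in full.

*Proof.* Since $F$ is even and $N$ is odd, it suffices to treat $M_+(z)\triangleq-M(-z)=z^N+F(z)$.

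*Making $M_+$ and $\tilde M_+$ coprime.* Choose $a,h,N$ independently and uniformly from the stated sets. A common root $\zeta$ satisfies $F(\zeta)F(1/\zeta)=1$. It is therefore a root of an integer polynomial of degree $2h<16\ell$ that does not depend on $N$.

If $\zeta$ is not a root of unity, then $\zeta^N=-F(\zeta)$ holds for at most one $N$. A common root of this kind thus occurs with probability at most $16/\ell$.

Suppose $\zeta$ has order $d$. Euler's function satisfies $d/(1+\log_2d)\le\varphi(d)<16\ell$, so $d\le\ell^{3/2}$. If $d\le48$, then $B(\zeta)=B(1)\ge5$, and $M_+(\zeta)\ne0$.

For $d>48$ we may fix one primitive $d$th root $\zeta$, since all of them are conjugate. Each of $\zeta^a,\zeta^h,\zeta^N$ takes any given value with probability at most $q_d\triangleq2/d+1/\ell$. A nonzero complex number is a sum of an ordered pair of unit complex numbers in at most two ways. So $M_+(\zeta)=0$ together with $B(\zeta)+\zeta^N\ne0$ has probability at most $2q_d^2$. The remaining case, $B(\zeta)+\zeta^N=0=\zeta^a+\zeta^h$, has probability at most $q_d^2$.

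The total probability of a common root is at most
$$\frac{16}{\ell}+\sum_{48<d\le\ell^{3/2}}\Big(\frac{24}{d^2}+\frac6{\ell^2}\Big)\le\frac{16}{\ell}+\frac12+\frac6{\sqrt\ell}<1 .$$
Hence some triple makes $M_+$ and $\tilde M_+$ coprime. We find one by computing the greatest common divisor for each of the $\ell^4$ triples.

*Irreducibility.* For such a triple, suppose $M_+=M_1M_2$ with nonconstant monic integer factors. Let $G=M_1\tilde M_2$ and $t=F(1)$. Then $G$ has degree $N$, $G(0)\neq0$, and
$$G(z)G(1/z)=M_+(z)M_+(1/z). \tag{7}$$
Compare constant terms in (7), and also evaluate it at $z=1$. The coefficients $g_j$ of $G$ satisfy $\sum g_j^2=|\sum g_j|=t+1$. After a change of sign, $\sum g_j(g_j-1)=0$, so $G$ is binary with $t+1$ terms.

By (7), the exponents of $G$ and of $M_+$ have the same multiset of positive differences. Exactly $t$ of these lie in $[N-h,N]$, and the rest lie in $[1,h]$. Since $0$ is an exponent of $G$, it has some number $s$ of exponents in $[0,h]$, and the other $t+1-s$ lie in $[N-h,N]$. As $N>3h$, counting the differences larger than $h$ gives $s(t+1-s)=t$. Thus $s=1$ or $s=t$.

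Reversing $G$ if necessary, we may assume that $N$ is its only large exponent. The large differences then determine all its other exponents, so $G=M_+$. Undoing the sign change and reversal, $M_1\tilde M_2$ equals $\pm M_+$ or $\pm\tilde M_+$. Hence $\tilde M_2=\pm M_2$ or $\tilde M_1=\pm M_1$, which contradicts coprimality. ∎

### B. Proof of Lemma IV.1

*Step 1: The polynomials.* Let
$$p_i=\kappa(i+2vi^2),\qquad p=p_v,\qquad L=3p,\qquad \ell=(2m+1)L .$$
The $p_i$ form a Sidon set of the usual quadratic type, meaning that the differences $p_i-p_j$ with $i\ne j$ are distinct. Indeed, the residue of $(p_i-p_j)/\kappa$ modulo $2v$ determines $i-j$, and its value then determines $i+j$.

For $I\subseteq\{1,\dots,v\}$ and $e\in\{1,\dots,m\}$, define
$$U_I=\sum_{i\in I}z^{p_i},\qquad B_e=\sum_{i:\,e\in S_i}z^{p-p_i},\qquad B=1+\sum_{e=1}^m\big(z^{(2e-1)L}+z^{2eL}\big)B_e .$$
Write $U_*$ for $U_{\{1,\dots,v\}}$. Lemma A.1 applies to $B$, and gives $F=B+z^a+z^h$ and an irreducible $M=z^N-F$. Put $t\triangleq F(1)=3+2\sigma v\le\ell$.

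The coefficient of $z^p$ in $B_eU_I$ is the number $c_e(I)$ of indices $i\in I$ with $e\in S_i$. All its other coefficients are $0$ or $1$, by the Sidon property. The product $FU_I$ consists of non-overlapping shifted copies of $U_I$ and of the $B_eU_I$. So its coefficients are $0$ or $1$, except at the *special* exponents $(2e-1)L+p$ and $2eL+p$, where they equal $c_e(I)$.

Let $T$ be obtained from $FU_*$ by replacing, for each $e$, these two special coefficients by $1$ and $2$ respectively. Then $\deg T=h+p$.

*Step 2: For a binary polynomial $U$, the polynomial $T-FU$ is binary if and only if $U=U_I$ for an exact cover $I$.*

Suppose $T-FU$ is binary. Then $z^hU\le FU\le T$ coefficientwise, so $\deg U\le p$. On the exponents $0,\dots,p$, $FU$ agrees with $U$ and $T$ agrees with $U_*$. Hence $U=U_I$ for some $I$.

For any $I$, the polynomial $T-FU_I$ agrees with $F\,(U_*-U_I)$ away from the special exponents, so those coefficients are $0$ or $1$. Its special coefficients are $1-c_e(I)$ and $2-c_e(I)$. Both lie in $\{0,1\}$ exactly when $c_e(I)=1$. This proves the claim.

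*Step 3: An algebraic base.* The polynomial $M$ is monic with coefficients in $\{0,\pm1\}$, so all its roots have modulus less than $2$. Since $M(1)<0$, it has a root $\alpha\in(1,2)$, which is its only positive root by Descartes' rule. From $\alpha^N=F(\alpha)$ we get $t\le\alpha^N\le t\alpha^h$, and hence
$$\alpha^{3h}\le t^{3h/(N-h)}\le\ell^{24/\ell}\le3/2 .$$
Every element lies in some $S_i$, so $T(1)\le tv+m$. Since $m\le t$ and $t\ge3+4v$, this gives $T(1)\le t(t+1)/4\le t^2/3$. Set $n\triangleq2N-h$. Then
$$3\le T(1)\le T(\alpha)\le\frac{t^2\alpha^{2h}}3\le n,\qquad \alpha^n\ge t^2\alpha^{-h}\ge2T(\alpha). \tag{8}$$

Let $Y$ be a binary polynomial of degree less than $n$. As $M$ is monic and irreducible, $Y(\alpha)=T(\alpha)$ holds if and only if $Y=T+MU$ for some $U\in\mathbb Z[z]$. In that case $\deg U<N-h$, so in
$$Y=z^NU+(T-FU)$$
the second term has degree less than $N$. Both $U$ and $T-FU$ are therefore binary, and Step 2 gives $U=U_I$ for an exact cover $I$.

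Conversely, each exact cover $I$ gives a different binary polynomial $T+MU_I$, of degree at most $N+p<n$. So exactly $Z$ of the polynomials $Y$ satisfy $Y(\alpha)=T(\alpha)$. Each has
$$\omega\triangleq T(1)-(t-1)m/\sigma$$
nonzero coefficients.

For any other $Y$, the product of the values of $Y-T$ at the $N$ conjugates of $\alpha$ is a nonzero integer. The coefficients of $Y-T$ have absolute value at most $2$, so each factor has modulus less than $2^{n+1}$. Since $N\le n$,
$$|Y(\alpha)-T(\alpha)|\ge2^{-(n+1)(N-1)}\ge2\eta . \tag{9}$$

*Step 4: A rational base.* By bisection, compute a rational $A>1$ such that $\delta=A^2$ satisfies $\alpha-\eta^3\le\delta\le\alpha$. Set $\tau\triangleq T(\delta)$. This takes polynomial time, because $n$ is polynomial in $m$ and $v$.

On $[1,2]$, the derivatives of $z^n$ and of each $Y-T$ are at most $n2^{n+1}$ in absolute value. Replacing $\alpha$ by $\delta$ therefore changes their values by at most $\eta^2$. By (8), we have $3\le\tau\le n$ and $\delta^n\ge\tau+1$. This proves (a). It also shows that a sequence with a one beyond position $n$ has sum at least $\tau+1$.

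Identify each remaining sequence $\nu$ with $Y=\sum_j\nu_jz^{j-1}$. If $Y(\alpha)=T(\alpha)$, then $|Y(\delta)-\tau|\le\eta^2$. Otherwise (9) gives $|Y(\delta)-\tau|\ge2\eta-\eta^2\ge\eta$. This proves (b) and (c). ∎
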